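# Adaptive versus fixed sizes of local terminal sets in robust distributed MPC: sharp bounds and synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Several distributed model predictive control (DMPC) schemes for state-coupled linear systems use an invariant product of local ellipsoids as the terminal set and optimise the sizes of the ellipsoids online. This work determines how much that adaptation can gain. For prescribed shapes centred at the origin and local convex constraints, one product computed offline contains, after dilation by a factor $p$, every product that the controller could select online. The same factor relates the feasible sets of the two controllers. Here $p$ is one plus the largest number of leaves of a rooted subtree of the coupling graph, and it cannot be reduced for any graph or prediction horizon. In particular, $p=3$ for a chain of any length. The proof rests on a Helly-type theorem for the admissible sizes. On connected undirected graphs, the worst-case number of precomputed products needed for a fixed factor $c$ is exponential in the number of agents if $1<c<3$, but exponential only in $p$ if $c>3$. Adapting the centres as well at most doubles the bound $p$ when the data are symmetric and the sets contain the origin. With asymmetric constraints, it can gain a factor approaching the number of agents, even on a chain.

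## 1 Introduction

Model predictive control usually obtains its guarantees from an invariant terminal set. When the optimisation is shared among the agents of a network, this set should split into local pieces. A natural choice is a Cartesian product of local sets (Raković, Kern, & Findeisen, 2010; Nilsson & Ozay, 2015). Such a product may be small, because a large set for one agent uses up the constraint margins of the agents that it drives.

One remedy is to resize the local sets online. Conte, Jones, Morari, and Zeilinger (2016) redistribute the level of a global Lyapunov function among the agents. Darivianakis, Eichler, and Lygeros (2020) make the sizes decision variables and enforce invariance of the product through linear matrix inequalities (LMIs). Wang and Manzie (2020) extend this construction to bounded disturbances by introducing robust adaptive local terminal sets. They are motivated by vehicle platoons and test the method on a chain of masses. Aboudonia, Eichler, and Lygeros (2020) also optimise the centres, and Aboudonia, Banjac, Eichler, and Lygeros (2022) add an offset to the terminal controller.

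These LMIs turn the online problem into a semidefinite program. The benefit has been documented by simulations and by inclusions between feasible sets, such as Theorem 3.2 of Aboudonia et al. (2022). We know of no quantitative comparison with the *best* fixed product. For $M$ agents, averaging $M$ admissible products shows that adaptation gains at most a dilation by $M$. This leaves open whether the gain grows with the length of a platoon.

The main contribution of this work is the exact worst-case gain on every coupling graph, for invariant products of origin-centred ellipsoids with prescribed shapes. Let $p$ be one plus the largest number of leaves of a rooted subtree of the graph. Specifically,

- We prove that membership of the adaptive terminal region can be tested on groups of at most $p$ agents (Theorem 1).
- We deduce that adapting the sizes gains at most a factor $p$, and show that this is sharp for every graph and horizon (Theorems 2 and 3).
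- We bound, from above and below, the number of precomputed products that can replace adaptation on a connected undirected graph. Its worst-case growth has a threshold at the factor $3$ (Theorem 4).
- We show that adaptive centres obey the bound $2p$ for symmetric data and sets containing the origin, and that no bound in terms of $p$ holds without symmetry (Theorem 5).

The results do not cover the scheme of Conte et al. (2016), whose individual products need not be invariant. They also do not cover the Lyapunov LMI that Darivianakis et al. (2020) add when the terminal gain is optimised online.

Static and finitely adaptable decisions have been compared with fully adaptable ones in robust optimisation (Bertsimas & Caramanis, 2010; Bertsimas, Goyal, & Lu, 2015). Our proofs borrow three classical ideas: least elements of sets closed under componentwise minima (Cottle & Veinott, 1972), the path-like structure of graphs whose spanning trees have few leaves (Kleitman & West, 1991), and the covering bound of Rogers and Zong (1997).

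Section 2 states the problems, and Section 3 describes the admissible sizes. Section 4 analyses the adaptive terminal region, and Section 5 treats offline design. An example and the conclusions follow in Sections 6 and 7. The proofs are in the appendices.

*Notation.* Vector inequalities are componentwise, and $r\wedge s$ is the componentwise minimum. We write $r_S$ for the subvector indexed by $S$, $e_j$ for the $j$-th unit vector, and $\|x\|_F=(x^\top Fx)^{1/2}$. The Minkowski sum and the Pontryagin difference are $\oplus$ and $\ominus$.

## 2 Problem statement

Consider agents $i\in\mathcal M=\{1,\dots,M\}$ with dynamics

$$x_i^+=A_{\mathcal N_i}x_{\mathcal N_i}+B_iu_i+w_i,\qquad x_i\in\mathcal X_i,\quad u_i\in\mathcal U_i,\quad w_i\in\mathcal W_i, \tag{1}$$

where $i\in\mathcal N_i\subseteq\mathcal M$. The coupling graph $\mathcal G$ has an arc $i\to j$ for each $j\in\mathcal N_i\setminus\{i\}$. It is *undirected* if the reverse of every arc is an arc. The stacked system is $x^+=Ax+Bu+w$, and $\mathcal X,\mathcal U,\mathcal W$ are the products of the local sets.

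Fix a horizon $N\ge1$ and a gain $K$, and let $A_K=A+BK$. Following Chisci, Rossiter, and Zappa (2001) and Wang and Manzie (2020), the constraints are tightened to

$$\bar{\mathcal X}(t)=\mathcal X\ominus\mathcal R(t),\qquad \bar{\mathcal U}(t)=\mathcal U\ominus K\mathcal R(t),\qquad \mathcal R(t)=\bigoplus_{s=0}^{t-1}A_K^s\mathcal W,$$

with $\mathcal R(0)=\{0\}$. The tightened sets are again products of local sets.

**Assumption 1.** The sets $\mathcal X_i,\mathcal U_i,\mathcal W_i$ are compact and convex. The sets $\mathcal W$, $\bar{\mathcal X}(t)$ and $\bar{\mathcal U}(t)$, $0\le t\le N$, contain the origin.

Given a terminal region $\Omega$, positive definite weights $P,Q,R$ and the current state $x$, the controller solves

$$\begin{aligned}
V_N(x;\Omega)=\min\quad&\|\bar x(N)\|_P^2+\sum_{t=0}^{N-1}\big(\|\bar x(t)\|_Q^2+\|\bar u(t)\|_R^2\big)\\
\text{subject to}\quad&\bar x(0)=x,\quad \bar x(t+1)=A\bar x(t)+B\bar u(t),\\
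&\bar x(t)\in\bar{\mathcal X}(t),\quad \bar u(t)\in\bar{\mathcal U}(t),\quad 0\le t<N,\\
&\bar x(N)\in\Omega .
\end{aligned} \tag{2}$$

Let $\mathcal F_N(\Omega)$ be the set of states for which (2) is feasible.

The local terminal sets are $\{x_i:x_i^\top F_ix_i\le\alpha_i\}$, with $F_i\succ0$ prescribed. We use the sizes $r_i=\alpha_i^{1/2}\ge0$ and write

$$\mathcal C_i=\{x_i:\|x_i\|_{F_i}\le1\},\qquad \Omega(r)=r_1\mathcal C_1\times\dots\times r_M\mathcal C_M .$$

Let $\mathcal A$ be the set of admissible size vectors, specified in Section 3. Optimising over $r\in\mathcal A$ online amounts to solving (2) with the *adaptive terminal region*

$$\Omega^{\rm ad}=\bigcup_{r\in\mathcal A}\Omega(r).$$

**Problem 1.** What is the smallest $c$ such that every network on $\mathcal G$ has some $r\in\mathcal A$ with $\Omega^{\rm ad}\subseteq c\,\Omega(r)$?

**Problem 2.** How many precomputed size vectors are needed to achieve a smaller factor?

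## 3 Sizing rules for robust adaptive local terminal sets

### 3.1 Local conditions on the sizes

Let $K_{f_i}$ be the terminal gains, and set $\Phi_i=A_{\mathcal N_i}+B_iK_{f_i}$. Let $\mathcal E_i$ be the projection of $A_K^{N-1}\mathcal W$ onto the states in $\mathcal N_i$, and put $\mathcal D_i=\Phi_i\mathcal E_i$. Let $\mathcal X_{f_i},\mathcal U_{f_i}$ be either the original local constraint sets or those tightened at step $N$. The results hold for both choices.

Agent $i$ accepts $r$, written $r\in\mathcal A_i$, if $r_i\mathcal C_i\subseteq\mathcal X_{f_i}$ and

$$u_i\in\mathcal U_{f_i},\qquad A_{\mathcal N_i}x_{\mathcal N_i}+B_iu_i+\mathcal D_i\subseteq r_i\mathcal C_i\qquad\text{for all }x\in\Omega(r). \tag{3}$$

We consider three versions of this requirement.

- **(R1) Prescribed gain.** Condition (3) holds with $u_i=K_{f_i}x_{\mathcal N_i}$.
- **(R2) LMI certificate.** As in (R1), with the inclusion in (3) certified by multipliers $\sigma_i,\sigma_{ij}\ge0$ satisfying

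$$\begin{bmatrix}\operatorname{diag}_{j\in\mathcal N_i}(\sigma_{ij}F_j)&D_i(r)\Phi_i^\top&0\\ \Phi_iD_i(r)&r_iF_i^{-1}&\Phi_i\\ 0&\Phi_i^\top&\sigma_iE_i\end{bmatrix}\succeq0,\qquad \sigma_i+\sum_{j\in\mathcal N_i}\sigma_{ij}\le r_i . \tag{4}$$

- **(R3) Arbitrary local feedback.** Condition (3) holds with some $u_i$ depending on $x_{\mathcal N_i}$ and $r$.

In (4), $D_i(r)=\operatorname{diag}_{j\in\mathcal N_i}(r_jI)$, and $E_i\succeq0$ is a given matrix with $e^\top E_ie\le1$ on $\mathcal E_i$. Rule (R1) describes the robust adaptive local terminal sets of Wang and Manzie (2020), and (4) is the LMI of their Theorem 5. Our analysis uses only the following properties.

**Definition 1 (Sizing rule).** A sizing rule on $\mathcal G$ is a family of sets $\mathcal A_i\subseteq\mathbb R_{\ge0}^M$, $i\in\mathcal M$, such that $\mathcal A=\bigcap_i\mathcal A_i$ is non-empty and bounded, and

- **(P1)** $\mathcal A_i$ is closed and convex, and membership of $\mathcal A_i$ depends only on $r_{\mathcal N_i}$;
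- **(P2)** if $r\in\mathcal A_i$, $0\le s\le r$ and $s_i=r_i$, then $s\in\mathcal A_i$.

Property (P2) says that an agent never objects when the sets of the other agents shrink.

**Lemma 1.** *Under Assumption 1, each of (R1)–(R3) is a sizing rule, provided that $\mathcal A$ is non-empty.*

**Proof.** See Appendix A.1.

### 3.2 Fans of the coupling graph

An *out-tree* is a rooted subtree of $\mathcal G$, not necessarily spanning, whose arcs point away from the root. Its leaves are its vertices without children.

**Definition 2 (Fan).** A fan is the set formed by the root and the leaves of an out-tree. The largest cardinality of a fan is denoted by $p=p(\mathcal G)$.

If $\mathcal G$ is connected and undirected and $M\ge3$, then $p=L+1$, where $L$ is the largest number of leaves of a spanning tree. Indeed, a subtree extends to a spanning tree with at least as many leaves, and a spanning tree can be rooted at an inner vertex. Table 1 lists some values.

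**Table 1.** The number $p$ for $M\ge3$ agents.

| Coupling graph | $p$ |
|---|---|
| Predecessor-following platoon | $2$ |
| Leader-and-predecessor-following platoon | $3$ |
| Undirected chain or ring | $3$ |
| Undirected tree with $L$ leaves | $L+1$ |
| Complete graph | $M$ |

## 4 Properties of the adaptive terminal region

Suppose that each agent $i$ requests a size of at least $f_i$. The first result locates all possible conflicts among these requests.

**Theorem 1 (Helly property).** *Consider a sizing rule on $\mathcal G$ and $f\in\mathbb R^M$. There is $r\in\mathcal A$ with $r\ge f$ if and only if, for every fan $S$, there is $r\in\mathcal A$ with $r_S\ge f_S$.*

**Proof.** See Appendix A.2.

Take $f_i=\|x_i\|_{F_i}$. On a chain, the theorem says that $x\in\Omega^{\rm ad}$ exactly when $\Omega^{\rm ad}$ contains every state obtained from $x$ by keeping three agents and setting the others to zero. The three agents need not be adjacent.

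For each agent, define the extreme admissible sizes

$$\underline r_i=\min_{r\in\mathcal A}r_i,\qquad \overline r_i=\max_{r\in\mathcal A}r_i .$$

**Theorem 2 (Upper bound).** *For every sizing rule on $\mathcal G$ there is $r^\circ\in\mathcal A$ with*

$$r^\circ\ \ge\ \underline r+\frac1p(\overline r-\underline r)\ \ge\ \frac1p\,\overline r . \tag{5}$$

*Consequently, under Assumption 1, the fixed set $\Omega^\circ=\Omega(r^\circ)$ satisfies*

$$\Omega^\circ\subseteq\Omega^{\rm ad}\subseteq p\,\Omega^\circ,\qquad \mathcal F_N(\Omega^\circ)\subseteq\mathcal F_N(\Omega^{\rm ad})\subseteq p\,\mathcal F_N(\Omega^\circ),$$

*and $V_N(x/p;\Omega^\circ)\le p^{-2}V_N(x;\Omega^{\rm ad})$ for all $x\in\mathcal F_N(\Omega^{\rm ad})$.*

**Proof.** See Appendix A.3.

The factor does not depend on the local state dimensions, the coupling strengths or the disturbances.

**Remark 1.** Sparsity and convexity alone do not give this bound. On a chain with $M$ odd, impose $0\le r_i\le1$, and let agent $2i$ require $r_{2i+1}=r_{2i-1}+r_{2i}$. Then (P1) holds but (P2) fails. Each $r_{2i}$ can equal $1$, whereas $\sum_ir_{2i}\le1$, so the factor is at least $(M-1)/2$.

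For the converse we allow the fixed design much more freedom. A *control invariant product* is a compact set $\Omega=\Omega_1\times\dots\times\Omega_M\subseteq\mathcal X$ containing the origin, such that every $x\in\Omega$ admits $u\in\mathcal U$ with $Ax+Bu\in\Omega$. Its factors have arbitrary shapes, its controller may be centralised, and it ignores the disturbance. Every set $\Omega(r)$ admitted by (R1), (R2) or (R3) is of this kind.

**Theorem 3 (Sharpness).** *For every graph $\mathcal G$, horizon $N$ and $0<c<p$, there is a controllable network of scalar agents on $\mathcal G$ satisfying Assumption 1 such that, under each of (R1)–(R3), every control invariant product $\Omega$ has*

$$\Omega^{\rm ad}\not\subseteq c\,\Omega\qquad\text{and}\qquad\mathcal F_N(\Omega^{\rm ad})\not\subseteq c\,\mathcal F_N(\Omega).$$

*In this network, $\mathcal W$ has non-empty interior and the terminal gain admits a separable quadratic Lyapunov function.*

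**Proof.** See Appendix A.4.

The answer to Problem 1 is therefore exactly $p$. For scalar agents, changing $F_i$ only rescales $\alpha_i$. Hence Theorem 3 also applies to the usual choice of $F_i$ as the local terminal cost matrix.

## 5 Synthesis and design of fixed terminal sets

### 5.1 Synthesis of a single product

The inclusion $\Omega^{\rm ad}\subseteq c\,\Omega(r)$ is equivalent to $\overline r\le cr$. The best admissible fixed product is therefore found by $M+1$ convex programs. Under (R2) with polytopic constraints, these are semidefinite programs.

**Algorithm 1 (Offline synthesis of the sizes).**

1. For each $i\in\mathcal M$, compute $\overline r_i=\max\{r_i:r\in\mathcal A\}$.
2. Maximise $\tau\in[0,1]$ subject to $r\in\mathcal A$ and $r\ge\tau\overline r$. Let $(\tau^*,r^*)$ be a solution.
3. Solve (2) online with the fixed terminal set $\Omega(r^*)$.

Step 2 is an instance of the bargaining rule of Kalai and Smorodinsky (1975). The number $1/\tau^*$ is the gain of adaptation for the given network, and Theorem 2 guarantees $1/\tau^*\le p$. No LMI remains in the online problem.

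**Remark 2.** Without disturbances, the loss can be recovered by a longer horizon. Under (R1) or (R2), suppose that the terminal closed loop maps $\Omega^\circ$ into $\lambda\Omega^\circ$, with $0<\lambda<1$. Append $N'=\lceil\ln p/\ln(1/\lambda)\rceil$ steps of the terminal controller to a feasible adaptive trajectory. The appended steps stay in the selected set $\Omega(r)$, so they are admissible, and they end in $p\lambda^{N'}\Omega^\circ\subseteq\Omega^\circ$. Thus $\mathcal F_N(\Omega^{\rm ad})\subseteq\mathcal F_{N+N'}(\Omega^\circ)$.

### 5.2 Synthesis of a library of products

We now turn to Problem 2. Let $\nu(\mathcal G,c)$ be the least integer $\nu$ such that every sizing rule on $\mathcal G$ has vectors $r^1,\dots,r^\nu\in\mathcal A$ with

$$\Omega^{\rm ad}\subseteq c\,\big(\Omega(r^1)\cup\dots\cup\Omega(r^\nu)\big).$$

By Theorems 2 and 3, $\nu(\mathcal G,c)=1$ exactly when $c\ge p$.

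**Theorem 4 (Threshold at three).** *Let $\mathcal G$ be connected and undirected, with $M\ge3$ and $L=p-1$.*

*(i) If $1<c<3$, then*

$$\Big(\frac3c\Big)^{(M-2)/9}\le\nu(\mathcal G,c)\le7M^2\Big(\frac c{c-1}\Big)^M .$$

*(ii) If $c>3$, then*

$$2^{\lfloor p/\lceil2c\rceil\rfloor}\le\nu(\mathcal G,c)\le7(14L)^2\Big(\frac c{c-3}\Big)^{14L}.$$

*The lower bounds remain valid if only one of (R1)–(R3) is considered.*

**Proof.** See Appendix B.1.

On a chain, one product achieves the factor $3$, while any smaller fixed factor requires exponentially many products in the worst case. Above $3$, the number of agents drops out of the bounds on every connected undirected graph. For $c\ge6$, part (ii) gives $\ln\nu\le84L/c+2\ln L+8$. In that range, $\ln\nu$ is of order $L/c$ up to an additive term of order $\ln L$.

### 5.3 Comparison with adaptive centres

As in Aboudonia et al. (2020, 2022), modify (R1) by replacing $r_i\mathcal C_i$ with $z_i+r_i\mathcal C_i$ and the terminal law with $u_i=K_{f_i}x_{\mathcal N_i}+d_i$. Let $\Omega^{\rm cen}$ be the union, over all admissible $(z,d,r)$, of those products that contain the origin.

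**Theorem 5 (Adaptive centres).**

*(i) Let Assumption 1 hold, let $\mathcal X_{f_i},\mathcal U_{f_i},\mathcal D_i$ be symmetric about the origin, and let $\Omega^{\rm cen}$ be non-empty. Then (R1) is a sizing rule, and its set $\Omega^\circ$ from Theorem 2 satisfies $\Omega^{\rm cen}\subseteq2p\,\Omega^\circ$.*

*(ii) For every connected undirected $\mathcal G$ and $0<c<M$, there is a disturbance-free network of scalar agents on $\mathcal G$, with asymmetric state constraints, such that $\Omega^{\rm cen}\not\subseteq c\,\Omega$ for every control invariant product $\Omega$.*

**Proof.** See Appendix B.2.

This quantifies the observation of Aboudonia et al. (2020) that moving the centres is most useful under asymmetric constraints. On a chain, the factor is at most $6$ with symmetric data, and it is unbounded in $M$ without symmetry.

## 6 Worked example

Consider the chain

$$x_1^+=\tfrac12x_1+u_1+w_1,\qquad x_2^+=x_1+\tfrac32x_2+x_3+u_2+w_2,\qquad x_3^+=\tfrac12x_3+u_3+w_3,$$

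with $|x_i|\le1$, $|u_i|\le1$, $|w_i|\le0.1$, $F_i=1$ and $N=5$. Let both the tightening gain and the terminal gain be given by $u_1=u_3=0$ and $u_2=-(x_1+x_2+x_3)$. Then $A_K=I/2$.

The set $\mathcal R(5)$ is a cube of half-width $31/160$, so the tightened bound on $|u_2|$ is $67/160$. Each $\mathcal D_i$ has half-width $1/320$. With tightened terminal constraints, (R1) gives

$$\mathcal A=\Big\{r:\ r_i\ge\tfrac1{160},\quad r_1+r_2+r_3\le\tfrac{67}{160}\Big\}.$$

Hence $\underline r_i=1/160$ and $\overline r_i=65/160$. Algorithm 1 returns $r_i^*=67/480$, which meets the first inequality of (5) with equality. The gain of adaptation is $195/67\approx2.91$. By Theorem 2, no chain of any length has a gain above $3$.

## 7 Conclusions

For invariant products of origin-centred ellipsoids with prescribed shapes, the worst-case gain from adapting the sizes equals the graph invariant $p$. Algorithm 1 measures the gain of a particular network offline. On connected undirected graphs, the size of a library that replaces adaptation is governed by the number of agents below the factor $3$, and by $p$ above it. These are worst-case statements about dilation, and they do not compare closed-loop costs from the same initial state. The library size at exactly $c=3$ on general graphs remains open, as does the effect of an online Lyapunov condition on the terminal gain.

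## A Proofs in Sections 3 and 4

### A.1 Proof of Lemma 1

The conditions of agent $i$ involve only $r_{\mathcal N_i}$. The condition $r_i\mathcal C_i\subseteq\mathcal X_{f_i}$ restricts $r_i$ to a compact interval, so $\mathcal A$ is bounded.

Write $x_j=r_j\xi_j$ with $\xi_j\in\mathcal C_j$, and note that $y\in r_i\mathcal C_i$ means $\|y\|_{F_i}\le r_i$. For fixed $\xi$, the conditions in (3) therefore define a closed convex set of pairs $(r,u_i)$. Under (R1), $u_i$ is linear in $r$. Under (R3), we project out $u_i$, which ranges over a compact set. Both cases give a closed convex set of vectors $r$, and intersecting over $\xi$ proves (P1).

Shrinking the other sizes while keeping $r_i$ only removes states $x$ from (3). This proves (P2) for (R1) and (R3).

The inequalities (4) are affine in $(r,\sigma)$, and all multipliers lie in $[0,r_i]$. Hence (P1) holds for (R2). For (P2), write $s_j=\theta_jr_j$ with $\theta_j\in[0,1]$ and $\theta_i=1$. Multiply the first block row and the first block column in (4) by $\operatorname{diag}_j(\theta_jI)$. This gives (4) for $s$, with multipliers $\sigma_i$ and $\theta_j^2\sigma_{ij}$. ∎

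### A.2 Proof of Theorem 1

Necessity is immediate. For sufficiency, first note that $\mathcal A$ is closed under $\wedge$. Indeed, let $r,s\in\mathcal A$ and $i\in\mathcal M$. The vector $r\wedge s$ lies below both $r$ and $s$, and agrees with one of them in coordinate $i$. So it belongs to $\mathcal A_i$ by (P2). A non-empty compact set closed under $\wedge$ has a least element, namely the minimiser of the sum of the coordinates.

Call $S\subseteq\mathcal M$ *served* if some $r\in\mathcal A$ has $r_S\ge f_S$. Suppose that $\mathcal M$ is not served, and let $S$ be an inclusion-minimal set that is not served. It suffices to show that $S$ is contained in a fan. The empty set is served and singletons are fans, so we may assume $|S|\ge2$.

*Step 1: least solutions.* For $j\in S$, let $r^j$ be the least element of

$$\mathcal B_j=\{r\in\mathcal A:\ r_k\ge f_k\ \text{for all }k\in S\setminus\{j\}\}.$$

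This set is compact, closed under $\wedge$, and non-empty by the minimality of $S$. We claim that

$$r^j_j<f_j,\qquad r^j_k=f_k\quad\text{for all }k\in S\setminus\{j\}. \tag{6}$$

The inequality holds because $S$ is not served. Suppose that $r^j_k>f_k$ for some $k\in S\setminus\{j\}$. For small $t>0$, the vector $(1-t)r^j+tr^k$ lies in $\mathcal B_j$. Its $k$-th coordinate is smaller than $r^j_k$, since $r^k_k<f_k$. This contradicts the choice of $r^j$ and proves (6).

*Step 2: choice of the root.* Let $\hat r$ be the componentwise maximum of the vectors $r^j$, $j\in S$. By (6), $\hat r_S=f_S$. Since $S$ is not served, there is an agent $o$ with $\hat r\notin\mathcal A_o$.

Let $U$ be the set of vertices outside $S$ that can be reached from $o$ by a directed path whose vertices, except possibly $o$, all lie outside $S$. In particular, $o\in U$ if $o\notin S$. Put

$$Z=\bigcup_{v\in U\cup\{o\}}\mathcal N_v .$$

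By the definition of $U$, we have $Z\subseteq U\cup S$.

*Step 3: $S\subseteq Z$.* Suppose that there is $j\in S\setminus Z$, and fix any $k\in S$. By (6),

$$r^k\le f=r^j\quad\text{on }Z\cap S. \tag{7}$$

Define $s$ to equal $r^k\wedge r^j$ on $U$ and $r^k$ outside $U$.

- If $v\in U$, then $\mathcal N_v\subseteq Z$, and (7) shows that $s=r^k\wedge r^j$ on $\mathcal N_v$. Hence $s\in\mathcal A_v$ by (P1).
- If $v\notin U$, then $s\le r^k$ and $s_v=r^k_v$. Hence $s\in\mathcal A_v$ by (P2).

Thus $s\in\mathcal A$. Since $s_S=r^k_S$, we have $s\in\mathcal B_k$. As $r^k$ is least, it follows that $s=r^k$, that is, $r^k\le r^j$ on $U$.

Together with (7), this gives $r^k\le r^j$ on $Z$ for every $k\in S$. Therefore $\hat r=r^j$ on $\mathcal N_o\subseteq Z$. By (P1), $\hat r\in\mathcal A_o$, which is a contradiction.

*Step 4: the fan.* Take an out-tree with root $o$ and vertex set $U\cup\{o\}$. By Step 3, every vertex of $S\setminus\{o\}$ can be attached to it as a leaf. The fan of the resulting out-tree contains $S$. ∎

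### A.3 Proof of Theorem 2

For each $j$, choose $s^j\in\mathcal A$ with $s^j_j=\overline r_j$. For a fan $S$, the average $s=|S|^{-1}\sum_{j\in S}s^j$ lies in $\mathcal A$, and

$$s_j\ge\underline r_j+\frac{\overline r_j-\underline r_j}{|S|}\ge\underline r_j+\frac{\overline r_j-\underline r_j}{p}\qquad\text{for all }j\in S.$$

Theorem 1 with $f=\underline r+(\overline r-\underline r)/p$ gives (5). Every $r\in\mathcal A$ then satisfies $r\le pr^\circ$, so $\Omega^{\rm ad}\subseteq p\,\Omega^\circ$.

Divide a feasible trajectory of (2) for $\Omega^{\rm ad}$ by $p$. It still satisfies the dynamics. It satisfies the tightened constraints, since these sets are convex and contain the origin. It ends in $\Omega^\circ$, and its cost is divided by $p^2$. The remaining inclusions follow from $r^\circ\in\mathcal A$. ∎

### A.4 Proof of Theorem 3

We give a more general construction, which is also used for Theorem 4.

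**Lemma 2.** *Let $S_1,\dots,S_m$ be the fans of vertex-disjoint out-trees of $\mathcal G$. Let $\Delta$ be the set of vectors $f\ge0$ supported on $\bigcup_aS_a$ with $\sum_{j\in S_a}f_j\le1$ for every $a$. For every $N$ and $\eta\in(0,1)$, there is a controllable network of scalar agents on $\mathcal G$ satisfying Assumption 1 and the last sentence of Theorem 3, such that:*

*(a) under each of (R1)–(R3), $\Delta\subseteq\Omega^{\rm ad}\cap\mathcal F_N(\Omega^{\rm ad})$;*

*(b) for each control invariant product $\Omega$ there is $\beta\ge0$ such that $x\le\beta$ for all $x\in\Omega\cup\mathcal F_N(\Omega)$, and $\sum_{j\in S_a}\beta_j\le1+\eta$ for every $a$.*

**Proof.** Treat each vertex outside the trees as the root of a one-vertex tree. Let $\operatorname{ch}(i)$ be the set of children of $i$. Put $\varepsilon=\eta/(6M)$ and $h=\varepsilon/(8MN)$. For non-roots $i$ and roots $o$, define

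$$\begin{aligned}
x_i^+&=x_i+h\Big(-x_i+\sum_{j\in\operatorname{ch}(i)}x_j+u_i\Big)+w_i,&|u_i|&\le\varepsilon,\\
x_o^+&=x_o+h\Big(x_o+\sum_{j\in\operatorname{ch}(o)}x_j+u_o\Big)+w_o,&|u_o|&\le1+(M+3)\varepsilon .
\end{aligned} \tag{8}$$

For all agents let $|x_i|\le3$, $|w_i|\le\delta$ and $F_i=1$, where $\delta>0$ is chosen below. Since $B=hI$, the system is controllable. Both the tightening gain and the terminal gain are given by

$$u_i=0,\qquad u_o=-(1+\varepsilon)x_o-\sum_{j\in\operatorname{ch}(o)}x_j .$$

If parents are ordered before their children, $A_K$ is triangular with diagonal entries $1-h$ and $1-h\varepsilon$. A diagonal similarity makes its off-diagonal entries arbitrarily small, so it has a diagonal Lyapunov matrix. For (R2), take $E_i=\hat\delta^{-2}I$ with $\hat\delta=\delta\sqrt M\,\|A_K^{N-1}\|$.

*(a)* Given $f\in\Delta$, set $r_o=f_o+\varepsilon$ at each root. At a non-root $i$, let $r_i$ be the sum of $f_j+\varepsilon$ over $i$ and its descendants. Then

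$$f_i\le r_i\le2,\qquad r_i-\sum_j|\Phi_{ij}|r_j\ge h\varepsilon^2,\qquad (1+\varepsilon)r_o+\sum_{j\in\operatorname{ch}(o)}r_j\le1+(M+2)\varepsilon, \tag{9}$$

where the first two relations hold for all agents. Indeed, the difference in the second relation equals $h(f_i+\varepsilon)$ at a non-root and $h\varepsilon r_o$ at a root.

Thus the state and input constraints hold on $\Omega(r)$ with margin at least $\varepsilon$, uniformly in $f$. For small $\delta$, all the tightened constraints hold there too, and Assumption 1 is satisfied.

Choose $\sigma_{ij}=|\Phi_{ij}|r_j$ and $\sigma_i=\hat\delta\|\Phi_i\|$. After deleting zero rows and columns, a Schur complement shows that (4) holds whenever

$$\sum_j|\Phi_{ij}|r_j+\hat\delta\|\Phi_i\|\le r_i .$$

This inequality also gives the inclusion in (3). By (9), it holds for small $\delta$, uniformly in $f$. So $r$ is admissible under all three rules, and $f\in\Omega(r)\subseteq\Omega^{\rm ad}$. The nominal trajectory from $f$ under the terminal gain stays in $\Omega(r)$, so it is feasible for (2).

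*(b)* Let $b_i=\max\Omega_i\ge0$. Since $\Omega$ is a product, $b\in\Omega$. Control invariance at $b$ gives, for non-roots $i$ and roots $o$,

$$\sum_{j\in\operatorname{ch}(i)}b_j-b_i\le\varepsilon,\qquad b_o+\sum_{j\in\operatorname{ch}(o)}b_j\le1+(M+3)\varepsilon .$$

In the $a$-th tree, add the inequality of the root to those of all non-roots that have children. The terms of these non-roots cancel, which leaves

$$\sum_{j\in S_a}b_j\le1+(2M+3)\varepsilon .$$

Along a feasible trajectory of (2), each coordinate changes by at most $h(3M+5)\le8Mh$ per step, and hence by at most $\varepsilon$ in total. So $\beta_j=b_j+\varepsilon$ bounds both $\Omega$ and $\mathcal F_N(\Omega)$. Finally, $\sum_{j\in S_a}\beta_j\le1+(3M+3)\varepsilon\le1+\eta$. ∎

To prove Theorem 3, apply Lemma 2 to one fan $S$ with $|S|=p$, choosing $\eta$ so that $c(1+\eta)<p$. Each $e_j$ with $j\in S$ lies in $\Delta$. If either inclusion in the theorem held, we would have $\beta_j\ge1/c$ for all $j\in S$. This gives $p/c\le1+\eta$, a contradiction. ∎

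## B Proofs in Section 5

### B.1 Proof of Theorem 4

We use the following result of Rogers and Zong (1997). If $\mathcal K,\mathcal H\subset\mathbb R^d$ are convex bodies, then $\mathcal K$ can be covered by at most

$$\vartheta(\mathcal H)\,\frac{\operatorname{vol}(\mathcal K\oplus(-\mathcal H))}{\operatorname{vol}(\mathcal H)}$$

translates of $\mathcal H$, where $\vartheta(\mathcal H)$ is the translative covering density. Rogers (1957) proved $\vartheta(\mathcal H)\le d\ln d+d\ln\ln d+5d$ for $d\ge3$. We need only $\vartheta(\mathcal H)\le7d^2$, which is elementary for $d\le2$.

**Lemma 3.** *Let $\mathcal K\subset\mathbb R^n$, $n\ge1$, be non-empty, compact and convex, and let $0<\theta<1$. There is $\mathcal Q\subseteq\mathcal K$ with $|\mathcal Q|\le7n^2(1-\theta)^{-n}$ such that every $y\in\mathcal K$ has some $y'\in\mathcal K$ with $\theta y+(1-\theta)y'\in\mathcal Q$.*

**Proof.** The statement is translation invariant, and it is trivial for a single point. We may therefore regard $\mathcal K$ as a convex body in a subspace of dimension $d$, with $1\le d\le n$. Put $\mu=(1-\theta)/\theta$ and $\mathcal H=-\mu\mathcal K$. Then $\mathcal K\oplus(-\mathcal H)=(1+\mu)\mathcal K$, so at most $7d^2(1-\theta)^{-d}$ translates $z-\mu\mathcal K$ cover $\mathcal K$.

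Discard the translates that miss $\mathcal K$, and let $\mathcal Q$ consist of the points $\theta z$ of the remaining ones. If $y=z-\mu y'$ with $y,y'\in\mathcal K$, then $\theta z=\theta y+(1-\theta)y'\in\mathcal K$. ∎

**Lemma 4.** *Under the hypotheses of Theorem 4, there is a non-empty $T\subseteq\mathcal M$ with $|T|\le14L$ such that each vertex outside $T$ has degree two, and each vertex of $T$ is adjacent to at most one vertex outside $T$.*

**Proof.** Take a spanning tree with $L$ leaves. Let $Y$ be the set of vertices whose tree degree is not two, so that $|Y|\le2L-2$. Let $\rho(v)$ be the tree distance from $v$ to $Y$, and set $T=\{v:\rho(v)\le3\}$. The tree consists of $|Y|-1$ paths with ends in $Y$ and interiors outside $Y$. Hence $|T|\le|Y|+6(|Y|-1)\le14L$.

We claim that if $\rho(u)\ge3$, then every edge of $\mathcal G$ at $u$ is a tree edge. Otherwise, let $uv$ be a non-tree edge, and let $u,a,b$ be the first three vertices on the tree path from $u$ to $v$. All three have tree degree two. Replacing $ab$ by $uv$ gives a spanning tree in which $a$ is a new leaf. If $b=v$, no leaf is lost. If $b\ne v$, then $b$ is also a new leaf, and only $v$ can cease to be a leaf. Both cases contradict the maximality of $L$.

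So the vertices outside $T$ have degree two. If $v\in T$ is adjacent to one of them, the joining edge is a tree edge, and thus $\rho(v)=3$. By the claim, $v$ has degree two. One of its two adjacent vertices has $\rho=2$ and so lies in $T$. ∎

*Upper bound in (i).* Apply Lemma 3 to $\mathcal K=\mathcal A$ with $\theta=1/c$. Since sizes are non-negative, every $r\in\mathcal A$ satisfies $r\le cq$ for some $q\in\mathcal Q$.

*Upper bound in (ii).* Take $T$ from Lemma 4, and let $\mathcal K=\{r_T:r\in\mathcal A\}$. Fix $q\in\mathcal K$, and substitute $r_T=q$ in the conditions of all agents.

If $v\in T$ is adjacent to no vertex outside $T$, its condition now holds automatically. Otherwise, its condition is a closed convex constraint on the single size $r_u$ of its adjacent vertex $u\notin T$. Add this constraint to the condition of agent $u$, which preserves (P1) and (P2).

We obtain a sizing rule on the graph induced on $\mathcal M\setminus T$. That graph has degree at most two, so its fans have at most three vertices. By (5), there is $\hat r(q)\in\mathcal A$ with $\hat r(q)_T=q$ and

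$$s\le3\hat r(q)\qquad\text{for all }s\in\mathcal A\text{ with }s_T=q. \tag{10}$$

If $T=\mathcal M$, simply take $\hat r(q)=q$.

Now apply Lemma 3 to $\mathcal K$ with $\theta=3/c$. For each $r\in\mathcal A$ there is $r'\in\mathcal A$ such that $s=\theta r+(1-\theta)r'\in\mathcal A$ has $s_T=q$ for some $q\in\mathcal Q$. By (10), $r\le s/\theta\le c\,\hat r(q)$. The vectors $\hat r(q)$, $q\in\mathcal Q$, form a library of the stated size.

*Lower bounds.* Take the network of Lemma 2 and an integer $g>c$. In each fan $S_a$, choose $k_a=\lfloor|S_a|/g\rfloor$ disjoint groups of $g$ agents, ignoring fans with $k_a=0$. Independently in each group, select one agent uniformly at random. Let $f_j=1/k_a$ for the selected agents of $S_a$, and $f_j=0$ for all unselected agents. Then $f\in\Delta\subseteq\Omega^{\rm ad}$.

Let $\Omega$ be a control invariant product, with $\beta$ as in Lemma 2. For a group $\Gamma\subseteq S_a$, let $n_\Gamma$ count the agents $j\in\Gamma$ with $c\beta_j\ge1/k_a$. Then $\sum_{\Gamma\subseteq S_a}n_\Gamma\le c(1+\eta)k_a$. By the inequality of arithmetic and geometric means,

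$$\Pr(f\in c\,\Omega)\le\prod_\Gamma\frac{n_\Gamma}g\le\Big(\frac{c(1+\eta)}g\Big)^{\sum_ak_a}.$$

A library must cover every outcome of $f$. Applying the union bound and letting $\eta\to0$ gives

$$\nu(\mathcal G,c)\ge(g/c)^{\sum_ak_a}. \tag{11}$$

One largest fan and $g=\lceil2c\rceil$ give the lower bound in (ii).

For (i), take $g=3$ and root a spanning tree. While at least three vertices remain, choose a deepest vertex whose subtree has at least three vertices, and cut off that subtree. Suppose that the chosen vertex has $d$ children. Each child's subtree has at most two vertices, and there are two cases.

- If $d=1$, the piece is a path on three vertices. Rooted at its middle vertex, it gives a fan with $k_a=1$.
- If $d\ge2$, the chosen vertex and its children form a fan with $k_a=\lfloor(d+1)/3\rfloor\ge1$. The piece has at most $2d+1\le6k_a+3\le9k_a$ vertices.

At most two vertices are left over, so $\sum_ak_a\ge(M-2)/9$. The lower bound in (i) follows from (11). ∎

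### B.2 Proof of Theorem 5

*(i)* Write $x_j=z_j+r_j\xi_j$. As in Appendix A.1, the admissible triples $(z,d,r)$ form a convex set. By symmetry, $(-z,-d,r)$ is admissible whenever $(z,d,r)$ is. Their midpoint $(0,0,r)$ is then admissible, so $r$ satisfies (R1).

If the product contains the origin, then $z_i\in r_i\mathcal C_i$. Hence $z_i+r_i\mathcal C_i\subseteq2r_i\mathcal C_i\subseteq2p\,r_i^\circ\mathcal C_i$ for every $i$.

*(ii)* Take a spanning tree with root $o$, and let $0<\varepsilon\le1/(2M)$. Put $a_i=\varepsilon^{M-\operatorname{depth}(i)}$, where the root has depth zero. Consider

$$x_i^+=-a_ix_i+\sum_{j\in\operatorname{ch}(i)}x_j+u_i,\qquad -2\varepsilon^{-M}\le x_i\le1+2M\varepsilon,\qquad |u_i|\le\varepsilon .$$

The terminal law $u=0$ is stabilising. Under it, a product of intervals $[-l_i,b_i]$ is invariant if

$$b_i\ge a_il_i+\sum_{j\in\operatorname{ch}(i)}b_j,\qquad l_i\ge a_ib_i+\sum_{j\in\operatorname{ch}(i)}l_j . \tag{12}$$

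Fix an agent $k$. For its ancestor $i$ at distance $t\ge0$, set $b_i=1+2t\varepsilon\le2$ and $l_i=b_i/a_k$. Give every other agent the set $\{0\}$. Conditions (12) hold at those other agents, and at $k$ itself. For $t\ge1$ we have $a_i=\varepsilon^ta_k$, so

$$a_il_i\le2\varepsilon,\qquad a_ib_i\le2\varepsilon/a_k .$$

The right-hand sides are the increments of $b$ and $l$ from $t-1$ to $t$, so (12) holds again. The intervals contain the origin and satisfy the state constraints. Thus $-e_k/a_k\in\Omega^{\rm cen}$ for every $k$.

Now let $\Omega$ be any control invariant product, and write $-l_i=\min\Omega_i$ and $b_i=\max\Omega_i$. Control invariance at the point with $x_i=-l_i$ and $x_j=b_j$ for $j\ne i$ gives

$$b_i\ge a_il_i+\sum_{j\in\operatorname{ch}(i)}b_j-\varepsilon .$$

Summing over $i$ yields $\sum_ia_il_i\le b_o+M\varepsilon\le1+3M\varepsilon$. If $\Omega^{\rm cen}\subseteq c\,\Omega$, then $a_kl_k\ge1/c$ for every $k$, and therefore $c\ge M/(1+3M\varepsilon)$. For small $\varepsilon$ this contradicts $c<M$. ∎
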